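\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries Maximum Overhang with Unequal Blocks:\\[2pt] Near-Tight Bounds via Reversible Pebbling\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The maximum overhang of $N$ identical frictionless blocks has order $N^{1/3}$ (Paterson and Zwick, 2009; Paterson et al., 2009), while the optimization of unequal blocks has been studied for stacks with one block per layer. We consider planar stacks of homogeneous frictionless blocks of a common height, with any number of blocks per layer. For blocks of equal length and arbitrary weights, we determine the maximum overhang up to a factor polylogarithmic in $N$. Up to such a factor, one block of weight $2^N$ among unit blocks raises the overhang from $N^{1/3}$ to $N\,2^{-\sqrt{2\log_2N}}$. For identical blocks, we determine up to a factor polylogarithmic in $d$ how many must project beyond the table edge to achieve overhang $d$, for every bound of at least $d^4$ on the total number. With no bound on the total, the answer is $d\,2^{\sqrt{2\log_2d}}$ to this accuracy. When both lengths and weights are arbitrary, we prove an upper bound that is attained within a factor $2^{\sqrt{2\log_2N}}(\log N)^{O(1)}$. The constructions turn plays of the reversible pebble game into balanced single-root stacks, and the converse bounds hold for all balanced stacks.
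\end{abstract}

\noindent{\small\textbf{Keywords:} Maximum overhang problem, Unequal blocks, Single-root stacks, Reversible pebbling, Static equilibrium}

\section{Introduction}

How far beyond the edge of a table can a balanced stack of given blocks reach? For $N$ identical frictionless blocks, the answer has order $N^{1/3}$~\cite{PZ,PPTWZ}. A useful relaxation replaces the counterweights by point weights, which can be divided freely and attached anywhere~\cite{PZ}. Zha, Zhuang, and Chang~\cite{ZZC} recently proved that the optimal loaded spines can be realized by ordinary blocks for $N\in\{4,6,8,\dots,19\}$. They also computed numerical bounds for \emph{single-root} stacks, which have one block on the table, and asked whether further blocks on the table can help.

For unequal blocks, the realization of point weights affects the order of growth. With sufficiently large point weights, a spine of $N$ unit blocks reaches a distance proportional to $N$. Suppose that the same weight is available only as one heavy block. Each step outward leaves a force behind, and all these forces must be carried upward and gathered under that block. Carrying a force costs one block per layer. Gathering it repeats, upside down, the step that created it.

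These are the rules of reversible computation, in which an intermediate value must be either stored or uncomputed. We show that the analogy is quantitatively accurate in both directions, and we use it to solve the overhang problem for arbitrary weights up to polylogarithmic factors.

\subsection{Related Work}

\paragraph{Overhang Theory.}
Hall~\cite{Hall} studied counterbalanced stacks with several blocks per layer. Paterson and Zwick~\cite{PZ} constructed stacks with overhang of order $N^{1/3}$. They also balanced a diamond of $m^2$ blocks, with overhang $m/2$, by an exponentially tall column~\cite[Sections~1 and~3]{PZ}. Thus one heavy block permits overhang of order $\sqrt N$, the best earlier bound that we know for that case. Paterson, Peres, Thorup, Winkler, and Zwick~\cite{PPTWZ} proved the upper bound $6N^{1/3}$, discussed its extension to more general blocks, and proved the bound $2N^{1/3}\log_2N$ for weightless moves of a total mass $N$. Our energy estimate is a local form of their comparison of spread and second moment, written with the chord replacements of Chacon and Walsh~\cite{CW}.

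Treeby~\cite{Treeby} considered blocks of different lengths. Gmeiner and Schulz~\cite{GS} allowed arbitrary lengths and weights, proved NP-hardness, and gave a $(2+\varepsilon)$-approximation. Both papers have one block per layer.

\paragraph{Reversible Pebbling.}
The reversible pebble game is due to Bennett~\cite{Bennett}, and Knill~\cite{Knill} determined the asymptotics of its time-space product. Blocki, Holman, and Lee~\cite{BHL1} introduced the parallel game. They later proved the lower bound $m\,2^{(\sqrt2-o(1))\sqrt{\log_2m}}$ for its cumulative cost on a line of length $m$~\cite{BHL2}. Our schedule is a parallel form of Bennett's recursion. Our converse adapts the alternative behind such lower bounds: a segment either retains a pebble or is traversed again. Pebbling bounds do not apply to stacks directly, since forces can drift, merge, and split at real positions. We prove everything that we use, and we claim no new result about the game itself.

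\subsection{Main Contributions and Paper Organization}

Throughout, stacks are planar, and blocks are frictionless, homogeneous, and of one height. Logarithms have base~$2$. There are three main results.
\begin{enumerate}
\item \textbf{Arbitrary weights:} For $N$ blocks of equal length, an explicit formula gives the maximum overhang up to a factor $(\log N)^{O(1)}$ (Theorem~\ref{thm:weights}). The formula depends on how many blocks lie below chains of rapidly decreasing weights.
\item \textbf{The lightest cantilever:} Among stacks of at most $2^t\ge d^4$ identical blocks with overhang $d$, we determine the least number of projecting blocks up to a factor $(\log d)^{O(1)}$ (Theorem~\ref{thm:cantilever}). It passes from $d^3$ to $d\,2^{\sqrt{2\log d}}$ as $t$ grows.
\item \textbf{Arbitrary lengths and weights:} We determine the maximum overhang of every set of $N$ blocks up to a factor $N^{o(1)}$ (Theorem~\ref{thm:general}). The factor is polylogarithmic when the ratios of the weights are polynomially bounded.
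\end{enumerate}
In each case, single-root stacks are optimal within the stated factor. We do not settle the exact single-root question of~\cite{ZZC}.

Section~\ref{sec:model} defines the model and the quantities in the formulas. Section~\ref{sec:structure} bounds all balanced stacks, Section~\ref{sec:construction} gives the constructions, Section~\ref{sec:laws} derives the theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the remaining proofs.

\section{Problem Formulation}\label{sec:model}

\subsection{Physical Model}

We are given $N\ge2$ blocks with lengths $\ell_i>0$, weights $w_i>0$, and total weight $W$. A stack places some of them, without overlap, in horizontal layers $1,\dots,H$ above a table whose top is $(-\infty,0]$. The weight of block $i$ acts at its center $X_i$. The stack is \emph{balanced} if finitely many vertical compressive forces, acting in the contacts, put every block in force and moment equilibrium. Its overhang is $\max_i(X_i+\ell_i/2)$.

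Let $D$ be the supremum of the overhang over balanced stacks, and $D_1$ the supremum over balanced single-root stacks. Our upper bounds allow forces at point contacts, as in~\cite{ZZC}. Our constructions load only contacts of positive length, as in~\cite{PZ}. The results therefore hold in both models.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $A\preceq B$ if $A\le C(\log N)^CB$.

\subsection{The Cost Function and Weight Chains}

For $m,R\ge1$, let $r(m,R)$ be the nonnegative root of $r^2/2+r\log R=\log m$. It is nondecreasing in $m$ and nonincreasing in $R$. For real $d,t\ge1$, define
\begin{equation}\label{eq:F}
F(d,t):=2^{r(m,R)}\,mR^3,\qquad m=\min\{d,t\},\quad R=d/m.
\end{equation}
This will be the approximate number of light blocks needed to reach distance $d$ with one counterweight that is $2^t$ times heavier. The distance is cut into $m$ segments of length $R$. Crossing a segment costs $R^3$ blocks, and a typical segment is crossed $2^r$ times. In particular,
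\[
F(d,1)=d^3,\qquad F(d,t)=d\,2^{\sqrt{2\log d}}\quad\text{for }t\ge d.
\]

\begin{lemma}[Properties of the Cost Function]\label{lem:F}
With $m=\min\{d,t\}$:
\begin{enumerate}
\item[(i)] $d\le d^3/m^2\le F(d,t)\le2^{\sqrt{2\log m}}d^3/m^2\le2d^3$;
\item[(ii)] $F(d,t)/d$ is nondecreasing in $d$, and $F(2d,t)\le CF(d,t)$;
\item[(iii)] $F(d,t)\le4F(d,t')$ for $t\le t'\le2t$, and $F(d,t)$ is nonincreasing in $t$ if $d\ge2$.
\end{enumerate}
\end{lemma}

The elementary proof is in Appendix~\ref{app:F}.

For $g,t\ge1$, a \emph{$(g,t)$-chain} is a sequence of blocks $b_1,\dots,b_g$, called \emph{anchors}, with $w_{b_{i+1}}\le2^{-t}w_{b_i}$. A block is \emph{light} for the chain if it weighs at most $2^{-t}w_{b_g}$. Define
\begin{align}
\Psi&:=\sup\{gd:\ d\ge1,\text{ and some $(g,t)$-chain has at least $gF(d,t)$ light blocks}\},\label{eq:Psi}\\
\Phi&:=\max\Big\{\sum_{k\ge0}\Big(\sum_{i\in G_k}\ell_i^3\Big)^{1/3}:\ G_0,G_1,\dots\text{ disjoint},\ \sum_{i\in G_k}w_i\le2^{-k}W\Big\},\label{eq:Phi}
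\end{align}
with $\Psi=0$ if no chain qualifies.

\subsection{The Moment Potential}

Fix a balanced stack and its forces. For each \emph{time} $\tau\in\{0,\dots,H\}$, let the measure $\lambda_\tau$ consist of the forces between layers $\tau$ and $\tau+1$, together with the weights of the blocks in layers $1,\dots,\tau$, placed at their centers. The table counts as layer~$0$. Each $\lambda_\tau$ has mass at most $W$. Set
\[
f_\tau(x):=\int(y-x)_+\,d\lambda_\tau(y),\qquad M(x):=\max_\tau f_\tau(x).
\]
These functions are convex, nonincreasing, and nonnegative. Moreover, $f_0=0$ on $[0,\infty)$, and
\begin{equation}\label{eq:M}
M(x)\ge f_H(x)=\sum_iw_i(X_i-x)_+ .
\end{equation}
We let time run in either direction. The times between $\alpha$ and $\beta$ include both ends, and the layers between them are those numbered from $\min\{\alpha,\beta\}+1$ to $\max\{\alpha,\beta\}$.

\begin{lemma}[Chord Rule]\label{lem:chord}
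If $|\tau-\tau'|=1$, then $f_{\tau'}=f_\tau$ outside the interiors of the blocks of the layer between $\tau$ and $\tau'$. On each of these blocks, $f_{\tau'}$ is at most the chord of $f_\tau$.
\end{lemma}

\begin{proof}
By equilibrium, $\lambda_{\tau'}-\lambda_\tau$ is a sum of signed measures, one on each block of the layer, with zero mass and zero moment. Such a measure annihilates $y\mapsto(y-x)_+$ unless $x$ is interior to its block. Convexity of $f_{\tau'}$ gives the second claim.
\end{proof}

\section{Structural Results for Balanced Stacks}\label{sec:structure}

\subsection{A Local Energy Estimate and the General Upper Bound}

Raising the potential by a constant fraction across an interval requires a cubic amount of material.

\begin{lemma}[Local Energy Estimate]\label{lem:energy}
Let $I=[a-h,a+h]$ and $B>0$. Suppose that $f_\alpha\le B/2$ on $I$, that $f_\beta(a)\ge B$, and that $f_\tau\le3B$ on $I$ for all $\tau\ne\beta$ between $\alpha$ and $\beta$. Consider the blocks in the layers between these times that meet $(a-h/2,a+h/2)$. If all of them have length at most $h/2$, then they satisfy $\sum\ell_i^3\ge h^3/20000$.
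\end{lemma}

Appendix~\ref{app:energy} proves this by following the Dirichlet energy of a convex majorant.

\begin{proposition}[General Upper Bound]\label{prop:Phi}
For arbitrary lengths and weights, $D\le70\,\Phi$.
\end{proposition}

The proof, in Appendix~\ref{app:Phi}, applies Lemma~\ref{lem:energy} on the intervals over which the largest load to the right is halved.

\subsection{The Cost of Withdrawing a Force}

In this subsection all blocks have length~$1$. The \emph{cost} of an interval between two times is the total length of the parts of blocks that lie in the interval and in the layers between those times. It is additive in space and in time.

\begin{lemma}[Cubic Cost]\label{lem:cubic}
Let $A>0$ and $\mu\ge1$. Suppose that $f_\alpha(x)\le A/2$, $f_\beta(x+L)\ge A$, and $f_\tau(x)\le2^\mu A$ for all $\tau$ between $\alpha$ and $\beta$. Then $[x,x+L]$ costs at least $c\max\{L,L^3/\mu^2\}$ between these times.
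\end{lemma}

\begin{proof}
The potential changes at every point of the interval, so the cost is at least $L$. This suffices if $L<16\mu$. Otherwise, cut the interval into $2\lceil\mu\rceil$ equal parts, each of length at least~$4$. Let $\widetilde M$ be the maximum of $f_\tau$ between $\alpha$ and $\beta$. On at least $\lceil\mu\rceil$ parts, $\widetilde M$ falls by a factor of at most~$2$. Apply Lemma~\ref{lem:energy} to each of them, with $B$ the value of $\widetilde M$ at its midpoint, and add the results.
\end{proof}

The cubic cost is not the whole cost where the blocks are much lighter than the forces that they carry. Such forces cannot be absorbed by the weights nearby, so they must be withdrawn.

\begin{proposition}[Withdrawal Bound]\label{prop:withdraw}
Let $x\ge0$, $d,t\ge1$, and $\omega>0$. Suppose that $\nu$ blocks meet $(x,x+d)$ and that their total weight is at most $\omega$. If
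\[
M(x+d)\ge2\omega,\qquad M(x)\le2^tM(x+d),
\]
then $F(d,t)\le C\nu\log^C(2\nu)$.
\end{proposition}

The proof, in Appendix~\ref{app:withdraw}, is an induction over scales. Either many pieces of an interval are occupied for a long time, or almost all of them are vacant in one layer. In the second case, the potential on each vacant piece has both risen and fallen, which doubles the cost.

\section{Single-Root Constructions}\label{sec:construction}

The constructions use blocks with lengths in $[1,4/3]$. To keep coordinates simple, we describe them after scaling by~$3$, so that the lengths lie in $[3,4]$.

\subsection{Walls and Diamonds}

A \emph{site} is a point of $\mathbb Z+\frac12$, and a \emph{cell} is an interval $[2j,2j+2]$ with $j\in\mathbb Z$. A \emph{span} of size $k\ge2$ is a union of $k$ consecutive cells. A \emph{row} over a span has blocks centered at all points of the span that are congruent to $0$ modulo~$4$, or at all those congruent to~$2$. These blocks do not overlap, and each site of the span is covered by exactly one of them.

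An offset $e$ is \emph{admissible} for a span of size $k$ if $|e|\le\min\{4,\frac34(k-\frac12)\}$. The \emph{standard load} with total $P$ and offset $e$ puts the fraction $|e|/(k-\frac12)$ of $P$ on the extreme site in the direction of $e$, and spreads the rest evenly over all $2k$ sites. Its resultant is displaced by $e$ from the center, and every site carries at least $P/(8k)$.

Let two spans $I'$ and $I''$ differ by one end cell, and let the larger one, $I$, have size $k$. A \emph{wall} from $I'$ down to $I''$ consists of $2000k$ rows over $I$, alternating between the two types. We fix the types by requiring that the outermost row on the side of the smaller span has all its centers in that span.

\begin{lemma}[Load Transfer through a Wall]\label{lem:wall}
Let a standard load on $I'$ with total $P$ act on the wall, whose blocks have arbitrary weights in $[0,10^{-5}P/k^3]$. Adding these weights moves the resultant by at most $1/25$. If its new offset is admissible for $I''$, then the wall is in equilibrium on the corresponding standard load on $I''$. Between any two of its consecutive rows, every site of $I$ carries at least $P/(32000k^2)$.
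\end{lemma}

The forces are given explicitly in Appendix~\ref{app:wall}. A first consequence is the cube-root construction of~\cite{PZ}, now for arbitrary weights.

\begin{corollary}[Cube-Root Stacks]\label{cor:cube}
Any $q\ge1$ blocks with lengths in $[1,4/3]$ admit a balanced single-root stack with overhang at least $cq^{1/3}$.
\end{corollary}

Appendix~\ref{app:cube} obtains this by using the heavier half of the blocks as a counterweight.

We next define two pieces with vertical axis $x=0$. A \emph{post} is a column of blocks whose left ends are at $-\frac12$. For an integer $R\ge1$, a \emph{diamond} consists of the following parts, from top to bottom:
\begin{enumerate}
\item[(a)] one block centered at $0$;
\item[(b)] walls that enlarge the span $[-2,2]$ alternately to the right and to the left until it is $[-2R,2R]$, and then four more times to the right;
\item[(c)] walls through the same spans in reverse order, and one block centered at $0$.
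\end{enumerate}
A diamond has $O(R^2)$ layers and $O(R^3)$ blocks, and it lies in $[-2R-2,2R+10]$. Its blocks centered at $2R+8$ are called \emph{lugs}. With $s:=2R+9$, every lug covers $s\pm\frac12$, while all other blocks lie in $x\le s-1$. A post with axis $s$ therefore fits on the highest lug, or under the lowest one, without overlapping the diamond.

If the blocks are weightless, both pieces transmit any compressive load $p$ along their axis, entering and leaving as forces $p/2$ at $\pm\frac12$. For the diamond this follows from Lemma~\ref{lem:wall}, since the axis has an admissible offset in every span. Call a contact \emph{$p$-firm} if two of its points at distance~$1$ each carry at least $p/(16N)$. The two widest walls contain at least $2000(2R+4)^2$ blocks, and this number is at most $N$. Lemma~\ref{lem:wall} thus gives:
\begin{equation}\label{eq:firm}
\text{under the load $p$, every block of a post or diamond has a $p$-firm contact below it.}
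\end{equation}

\subsection{The Pebbling Schedule}

Positions $0,1,2,\dots$ may hold one pebble each, and position $0$ always holds one. A \emph{step} changes a set of positive positions, each of which must have its left neighbor pebbled both before and after the step. Adjacent positions therefore never change together, and a legal sequence of steps is also legal backward.

\begin{lemma}[Parallel Schedule]\label{lem:schedule}
For integers $m_0,R\ge1$, there are integers $m\in[m_0/2,m_0]$ and $0\le J<r(m_0,R)+1$ and a sequence of steps on $\{0,\dots,m\}$ with the following properties. It leads from the pebbled set $\{0\}$ to $\{0,m\}$ and changes position $m$ exactly once. It makes at most $2^Jm$ changes. The number of pebbles, summed over the steps, is at most $C(J+1)R\,2^Jm$.
\end{lemma}

The recursion is given in Appendix~\ref{app:schedule}.

\subsection{From a Schedule to a Balanced Stack}

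Each stay of a pebble becomes a vertical strand of posts and diamonds, clamped between two lugs on its left. A strand under compression can also bear any sufficiently small extra force, so it can clamp the next strand in turn.

\begin{proposition}[Clamped Stacks]\label{prop:clamp}
There is an absolute constant $C_0$ with the following property. Let $d\ge1$ and $t\ge8\log N$. Suppose that a $(g,t)$-chain has at least $C_0\,gF(d,t)\log^3N$ light blocks with lengths in $[1,4/3]$, and that its anchors, except possibly the last, also have such lengths. Then the anchors and at most that many light blocks form a balanced single-root stack with overhang at least $gd$. If $g=1$ and the anchor has length at most $4/3$, it lies entirely over the table.
\end{proposition}

\begin{proof}
Set
\[
m_0=\min\{\lfloor t/(4\log N)\rfloor-1,\ \lfloor d\rfloor\},\qquad R=\lceil3d/m_0\rceil,
\]
and take $m$ and $J$ from Lemma~\ref{lem:schedule}. We play in $g$ stages. Stage $i$ runs the schedule on positions $(i-1)m,\dots,im$, and the last stage then runs it backward as well. At the end of stage $i$, position $(i-1)m$ is retired.

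\emph{Step 1: Geometry.}
Scale by~$3$. Position $j$ has axis $js$, and each step occupies a horizontal band with the height of a diamond. In this band, position $j$ receives:
\begin{itemize}
\item a diamond, if position $j+1$ changes;
\item a post of full height, if it keeps its pebble and position $j+1$ does not change;
\item a post from the highest lug at position $j-1$ to the top of the band, if it gains a pebble;
\item a post from the bottom of the band to the lowest lug at position $j-1$, if it loses a pebble.
\end{itemize}
When position $(i-1)m$ is retired, anchor $b_i$ is centered on its axis on top of its last piece. The table edge is at $x=2$.

A diamond at position $j$ lies in $[(j-1)s+7,(j+1)s+1]$, and a post at position $j$ lies in $[js-\frac12,js+\frac72]$. Adjacent positions never have diamonds in the same band. The only piece next to the lugs of a diamond is a partial post, which avoids their layers. Every anchor but the last stays within distance~$2$ of its axis, and the last has a layer to itself. Hence no blocks overlap. Only the bottom block of the first diamond touches the table.

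The post at position $gm$ gives overhang at least $gms\ge2gmR\ge3gd$, which is $gd$ before scaling. The number of light blocks used is at most $Cg(J+1)2^JmR^3$. With $\bar m=\min\{d,t\}$, we have $\bar m/(16\log N)\le m_0\le\bar m$ and $d/\bar m\le R\le4d/m_0$. Thus $J<r(\bar m,d/\bar m)+1\le C\log N$, and the count is at most $C_0\,gF(d,t)\log^3N$.

\emph{Step 2: Compression.}
The pieces belonging to one uninterrupted stay of a pebble form a \emph{strand}. A strand at position $j\ge1$ begins on a lug of position $j-1$, and the strand at position $0$ begins on the table. Position $(i-1)m$ has exactly one strand, which ends under $b_i$. Every other strand ends under a lug of the position to its left. Put
\[
p_{(i-1)m+l}:=w_{b_i}N^{-4l}\qquad(1\le i\le g,\ 0\le l<m),\qquad p_{gm}:=w_{b_g}N^{-4m}.
\]
Since $N^{4(m+1)}\le2^t$, we have $p_{j+1}\le p_j/N^4$, and every light block weighs at most $p_j/N^4$ for every $j$.

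Ignoring the weights of the light blocks, send the load $p_j$ along every strand at position $j$. This balances the anchors. The forces left unbalanced are the weights of the light blocks and the forces that the ends of the strands exert on lugs. There are at most $3N$ of them, and each one acting at position $j$ has magnitude at most $p_j/N^4$.

\emph{Step 3: Correction.}
Consider one such force $\phi$, acting on a block at position $j$. By~\eqref{eq:firm}, a descending path of firm contacts leads from that block to the table. It uses only positions $i\le j$, and its contacts at position $i$ are $p_i$-firm. At the two distinguished points of each contact on the path, add the signed forces that are statically equivalent to $\phi$. This balances $\phi$ and preserves the equilibrium of every intermediate block.

The light blocks lie in an interval of length at most $4N$, so each added force has magnitude at most $5N|\phi|$. After all corrections, a distinguished force at position $i$ has changed by at most
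\[
3N\cdot5N\cdot p_i/N^4<p_i/(16N),
\]
because $N>240$. All contact forces remain nonnegative, and the stack is balanced.
\end{proof}

\section{Overhang Laws}\label{sec:laws}

\subsection{Equal Lengths and Arbitrary Weights}

\begin{theorem}[Arbitrary Weights]\label{thm:weights}
For any $N\ge2$ blocks of length~$1$ with positive weights,
\[
N^{1/3}+\Psi\ \preceq\ D_1\ \le\ D\ \preceq\ N^{1/3}+\Psi .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Corollary~\ref{cor:cube} gives $D_1\ge cN^{1/3}$. Take a $(g,t)$-chain with at least $gF(d,t)$ light blocks, and let $k=\lceil8\log N\rceil$. If both $t<k$ and $g<k$, then $gd\le k(t^2N)^{1/3}\preceq N^{1/3}$ by Lemma~\ref{lem:F}(i).

Otherwise, there is a $(g',t')$-chain with $g'\ge g/(2k)$ and $t'\ge\max\{t,k\}$ for which all these blocks are light. Indeed, if $t<k$, keep the first $\lfloor g/k\rfloor$ of the anchors $b_1,b_{1+k},b_{1+2k},\dots$. Let $K=2+C_0\log^3N$. If $d\ge K$, then $F(d/K,t')\le F(d,t)/K$, and Proposition~\ref{prop:clamp} gives overhang $g'd/K$. If $d<K$, apply it with distance~$1$ to the first $\lfloor g'/K\rfloor$ anchors; if there are none, then $gd\preceq1$. In all cases, $gd\preceq D_1$.

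\emph{Upper bound.}
Let $a_1$ be the largest weight, and let $a_{i+1}$ be the largest weight not exceeding $a_i/2$, until the sequence ends at $a_G$. Put $t_i=\log(a_i/a_{i+1})$. For a balanced stack, define
\[
x_i:=\min\{x\ge0:M(x)\le a_i/2\}.
\]
The overhang is at most $N$, so $M(0)\le N^2a_1$. Lemma~\ref{lem:cubic} gives $x_1\preceq N^{1/3}$. By~\eqref{eq:M}, a block that meets $(x_i+2,\infty)$ weighs less than $a_i/2$. It therefore weighs at most $a_{i+1}$ if $i<G$, and no such block exists if $i=G$. The overhang is thus at most $x_1+2+\sum_{i<G}z_i$, where $z_i=x_{i+1}-x_i$.

Let $\nu_i$ count the blocks that meet $(x_i+2,x_{i+1})$. No block is counted twice. If $z_i\ge8$, split this interval according to whether $M\ge2Na_{i+1}$. One part has length at least $z_i/4$. Proposition~\ref{prop:withdraw} applies to the left part, with $\omega=Na_{i+1}$ and $t=t_i$. On the right part, $M$ falls by a factor of at most $4N$, so Lemma~\ref{lem:cubic} applies. Either way,
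\[
F(z_i/4,t_i)\le K'\nu_i
\]
for a common factor $1\le K'\preceq1$.

Call $i$ \emph{long} if $z_i\ge16K'$. Round $z_i/(16K')$ and $\min\{t_i,N\}$ down to powers of two, $d_i$ and $\hat t_i$. Lemma~\ref{lem:F} gives $F(d_i,\hat t_i)\le\nu_i$. There are $O(\log^2N)$ possible pairs $(d_i,\hat t_i)$.

Let $i_1<\dots<i_n$ share a pair $(d,t)$, and put $g=\lceil n/2\rceil$. Blocks with weights $a_{i_1},\dots,a_{i_g}$ form a $(g,t)$-chain. The blocks counted by $\nu_{i_g},\dots,\nu_{i_n}$ are light for it, and there are at least $gF(d,t)$ of them. Hence $nd\le2\Psi$, and the long indices contribute $\preceq\Psi$ in total.

Finally, the weights $a_1,\dots,a_{\lfloor G/2\rfloor}$ give a chain with $t=1$ and at least $\lfloor G/2\rfloor$ light blocks. So $G-1\le2\Psi$, and the other indices also contribute $\preceq\Psi$.
\end{proof}

\begin{corollary}[One Heavy Block]\label{cor:heavy}
Let all lengths be~$1$, let $N-1$ blocks have weight~$1$, and let one block have weight at least $2^N$. Then $D$ and $D_1$ both equal $N\,2^{-\sqrt{2\log N}}$ up to factors $(\log N)^{O(1)}$.
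\end{corollary}

\begin{proof}
Only the chain consisting of the heavy block has light blocks, and $t=N$ is allowed. By Lemma~\ref{lem:F}(iii), $\Psi$ is within a constant factor of the solution of $d\,2^{\sqrt{2\log d}}=N$. For that solution, $\sqrt{2\log d}=\sqrt{2\log N}-O(1)$.
\end{proof}

\begin{remark}[Evaluation]
To find $\Psi$ within a constant factor, it suffices to try powers of two $d,t\le N$ and the greedy chains that start at the heaviest block. Thus $D$ can be approximated within a polylogarithmic factor in polynomial time.
\end{remark}

\subsection{The Lightest Cantilever of Identical Blocks}

Let $\nu(d,t)$ be the least number of blocks that project beyond the table edge in a balanced stack of at most $2^t$ identical unit blocks with overhang at least $d$.

\begin{theorem}[Projecting Blocks]\label{thm:cantilever}
For all sufficiently large $d$ and all $t\ge4\log d$,
\[
\frac{F(d,t)}{C\log^Cd}\le\nu(d,t)\le C\,F(d,t)\log^Cd,
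\]
and single-root stacks attain the upper bound. If the total number of blocks is unrestricted, the least number of projecting blocks is $d\,2^{\sqrt{2\log d}}$ up to a factor $(\log d)^{O(1)}$.
\end{theorem}

\begin{proof}
Consider such a stack with $\nu$ projecting blocks. We may assume $\nu\le2d^3$. The overhang is at most $\nu$, so $M(0)\le2^t\nu$, while $M(d-1)\ge\frac12$ by~\eqref{eq:M}. If $M(d/2)\ge2\nu$, apply Proposition~\ref{prop:withdraw} to $[0,d/2]$ with $\omega=\nu$. Otherwise, Lemma~\ref{lem:cubic} on $[d/2,d-1]$ gives $d^3\le C\nu\log^2(4\nu)$. Lemma~\ref{lem:F} yields the lower bound in both cases.

If $t<33\log d$, Corollary~\ref{cor:cube} needs only $O(d^3)\le2^t$ blocks, and $F(d,t)\ge d^3/t^2$. Otherwise, treat a column of $\lceil2^{t-1}\rceil$ blocks as one anchor. Apply Proposition~\ref{prop:clamp} with $g=1$, with $t-1$ in place of $t$, and with $N=\lfloor d^4\rfloor$. The column lies over the table, and the total number of blocks is at most $2^t$. The last assertion follows by taking $t\ge d$.
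\end{proof}

For example, if $t=d^a$ with $0<a<1$ fixed, then $r$ is bounded, and the number of projecting blocks is $d^{3-2a}$ up to a polylogarithmic factor.

\subsection{Arbitrary Lengths and Weights}

\begin{theorem}[General Blocks]\label{thm:general}
For any $N\ge2$ blocks, put $\kappa=\min\{N,\,1+\log(W/\min_iw_i)\}$. Then
\[
\frac{\Phi}{C\,2^{\sqrt{2\log\kappa}}\log^5N}\le D_1\le D\le70\,\Phi .
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:Phi}. Let $\ell_{\max}$ be the largest length. One block gives $D_1\ge\ell_{\max}/2$, so assume $\Phi>2\ell_{\max}$. Take optimal sets $G_k$ in~\eqref{eq:Phi}. Deleting the blocks shorter than $\ell_{\max}/N$ loses at most $\ell_{\max}$.

Group the remaining lengths by powers of $4/3$, and then group the numbers of blocks by powers of~$2$. Subadditivity of the cube root gives $\ell$, $q$, and $n$ such that $n$ of the sets each contain at least $q$ blocks with lengths in $[\ell,4\ell/3]$, and
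\[
\Phi\le C\ell\,nq^{1/3}\log^2N .
\]
Note that $n\le\kappa$. If $n<32\log N$, Corollary~\ref{cor:cube} finishes the proof.

Otherwise, put $t=n/4$. The $\lfloor n/2\rfloor$ sets with the largest indices supply at least $tq$ such blocks, each of weight at most $2^{1-n/2}W\le2^{-t}\max_iw_i$. They are light for the chain consisting of a heaviest block. Let
\[
d=\frac{tq^{1/3}}{(1+C_0)\,2^{\sqrt{2\log t}}\log^3N}.
\]
If $d\ge1$, Lemma~\ref{lem:F}(i) and~(ii) give $C_0F(d,t)\log^3N\le tq$, so Proposition~\ref{prop:clamp} yields overhang $\ell d$. If $d<1$, one block yields at least $\ell d/2$.
\end{proof}

The factor $2^{\sqrt{2\log\kappa}}$ cannot be removed from this comparison with $\Phi$. In Corollary~\ref{cor:heavy}, we have $\kappa=N$, and placing one light block in each set gives $\Phi\ge N-1$.

\section{Conclusion}\label{sec:conclusion}

The cube-root cost of spreading a force and the cost of withdrawing it together determine the overhang of blocks of equal length, up to polylogarithmic factors. The second cost arises from gaps in the sequence of weights, where counterweights cannot be divided. It also determines how light the projecting part of a stack of identical blocks can be.

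\paragraph{Open Problems.}
\begin{enumerate}
\item \textbf{Constant factors:} We have not optimized the powers of the logarithms. Can $D$ be approximated within a constant factor in polynomial time?
\item \textbf{Several length scales:} Is there an analogue of $\Psi$ that determines $D$ within a polylogarithmic factor for arbitrary lengths? It would have to account for short blocks used as posts.
\item \textbf{Several roots:} Is $D/D_1$ bounded over all sets of blocks? For identical blocks, the exact question of~\cite{ZZC} remains open.
\end{enumerate}

\begin{appendices}
\section{Technical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:F}}\label{app:F}

Write $a=\log m$ and $b=\log R$, so that $r=\sqrt{b^2+2a}-b$. Part~(i) follows from $0\le r\le\sqrt{2a}\le a+1$.

For $d\le t$, we have $F/d=2^{\sqrt{2\log d}}$. For $d\ge t$, we have $\log(F/d)=2b+r$ with $a$ fixed, and $-1\le\partial r/\partial b\le0$. This proves~(ii).

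For fixed $d$, we have $b=\log d-a$ and $\log F=3\log d-2a+r$. Along this line, $dr/da=(1+r)/(r+b)\ge0$, which gives the first claim of~(iii). If $d\ge2$, then $b\ge\frac12$ or $r+b\ge\sqrt{2a}\ge1$. In either case $dr/da\le2$, which gives the second.\qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

On $I$, start with $g_\alpha(y)=B/2+5B|y-a|/h$. Going from $\alpha$ to $\beta$, replace the current function by its chord over each block under consideration. These blocks lie in $I$. The resulting functions $g_\tau$ are convex and increase at each step, and they are at least $3B$ outside $(a-h/2,a+h/2)$. Induction with Lemma~\ref{lem:chord} gives $f_\tau\le g_\tau$ on $I$ for $\tau\ne\beta$, and then $g_\beta(a)\ge f_\beta(a)\ge B$. By convexity, $g_\beta(a-y)+g_\beta(a+y)\ge2B$, so
\[
\int_I(g_\beta-g_\alpha)\ge\int_0^{h/10}\Big(B-\frac{10By}{h}\Big)dy=\frac{Bh}{20}.
\]
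Let $\delta_i$ be the increase caused by block $i$. It vanishes at the ends of the block, and the chord has constant slope. Hence the replacement reduces $\int_I(g')^2$ by exactly $\int(\delta_i')^2$. The initial energy is $50B^2/h$, and $\int\delta_i\le\ell_i^{3/2}\big(\int(\delta_i')^2\big)^{1/2}$. The Cauchy--Schwarz inequality now gives $(Bh/20)^2\le(50B^2/h)\sum\ell_i^3$.\qed

\subsection{Proof of Proposition~\ref{prop:Phi}}\label{app:Phi}

Let $p(x)=\max_\tau\lambda_\tau((x,\infty))$, a nonincreasing right-continuous step function. Put
\[
y_k=\min\{x\ge0:p(x)\le2^{-k}W\},\qquad I_k=[y_k,y_{k+1}].
\]
Then $y_0=0$, and $y_k$ is eventually a constant $y_\infty\ge\max_iX_i$. Let $G_k$ contain the blocks centered in $(y_k,y_{k+1}]$, and add to $G_0$ those centered in $(-\infty,0]$. Since $\lambda_H$ consists of all the weights in the stack, these sets are feasible in~\eqref{eq:Phi}. Write $S_k=(\sum_{G_k}\ell_i^3)^{1/3}$.

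Let $I_k=[a-h,a+h]$ with $h>0$, and put $P=2^{-k}W$ and $B=Ph/2$. Some $\lambda_\tau$ has mass greater than $P/2$ in $[y_{k+1},\infty)$, so $f_\tau(a)\ge B$. Let $\beta$ be the first time with $f_\beta(a)\ge B$. All slopes on $I_k$ have magnitude at most $P$, so $f_\tau\le3B$ on $I_k$ for $\tau<\beta$.

If every block meeting the open middle half of $I_k$ has length at most $h/2$, then these blocks belong to $G_k$. Lemma~\ref{lem:energy} with $\alpha=0$ gives $|I_k|\le55S_k$.

Otherwise, charge $I_k$ to a set $G_j$ containing a longer block that meets its interior. Then $|I_k|\le4S_j$, and either $k=j$ or all of $I_k$ lies within distance $5S_j$ of $I_j$. The total length charged to $G_j$ is at most $14S_j$.

Therefore $y_\infty\le69\Phi$. No block is longer than $\Phi$, so the overhang is at most $70\Phi$.\qed

\subsection{Proof of Proposition~\ref{prop:withdraw}}\label{app:withdraw}

The interval is covered by blocks, so $d\le\nu$. A subinterval $[x',x'+L]$ of $[x,x+d]$ is a \emph{ramp of range $\mu$} from time $\alpha$ to time $\beta$ if
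\[
A:=f_\beta(x'+L)\ge2\omega,\qquad f_\alpha(x')\le A/4,\qquad f_\tau(x')\le2^{\mu-1}A
\]
for all $\tau$ between $\alpha$ and $\beta$. Both orders of the times are allowed, and necessarily $\mu\ge1$. With a large absolute constant $C_1$, set
\begin{gather*}
\rho=\frac{d}{24t},\qquad\theta_j=\frac1{20j^2},\qquad k_j=\Big\lceil\frac{2^j(1+\rho)}{\theta_j^3}\Big\rceil,\qquad\pi_j=\prod_{i=1}^j(1-4\theta_i)\ge\frac23,\\
L_0=C_1(1+\rho)\log(8\nu),\qquad L_j=k_j(1+\theta_j)L_{j-1}.
\end{gather*}
We claim that, for an absolute constant $0<c_0\le1/4$, every ramp of length $L_j$ and range $\mu$ costs at least
\begin{equation}\label{eq:claim}
c_0\,2^j(1+\rho)^2(\pi_jL_j-\rho\mu).
\end{equation}
We may assume $L_j\ge\rho\mu$. The case $j=0$ then follows from Lemma~\ref{lem:cubic}, which fixes $c_0$. For $j\ge1$, abbreviate $L=L_j$, $\theta=\theta_j$, and $k=k_j$. The words ``first'' and ``after'' refer to the direction from $\alpha$ to $\beta$.

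\emph{Step 1: The last part of the ramp takes many layers.}
Put $y=x'+(1-\theta)L$, and let $\sigma$ be the first time with $f_\sigma(y)\ge A/2$. Let $T$ be the number of layers between the time preceding $\sigma$ and $\beta$. For consecutive times, Lemma~\ref{lem:chord} and convexity give
\[
f_{\tau'}(z)\le\tfrac12\big(f_\tau(z-1)+f_\tau(z+1)\big).
\]
For every $\xi>0$, the potential after $i$ of these $T$ layers is therefore at most
\[
A/2+2^{\mu-1}A\,e^{-\xi(z-y)}\cosh^i\xi\qquad(z\ge x').
\]
Indeed, this holds for $i=0$, it always holds on $[x',y]$, and the averaging inequality propagates it for $z>y$. Taking $i=T$ and $z=x'+L$ gives $\xi\theta L\le\mu\ln2+T\ln\cosh\xi$. Let $\xi\to\infty$, or take $\xi=\theta L/T$ and use $\ln\cosh\xi\le\xi^2/2$. This gives
\[
T\ge\max\{\theta L,\ \theta^2L^2/(2\mu)\}\ge\theta^2(1+\rho)L/4 .
\]
If the ramp costs at least $\theta kT$, then~\eqref{eq:claim} follows from the choice of $k$. Otherwise, one of these $T$ layers has cost less than $\theta k$ on the ramp. Let $\tau$ be the time just after that layer, and let $\widetilde M$ be the maximum of the potentials between $\alpha$ and $\tau$. Then $\widetilde M(y)\ge A/2\ge\omega$.

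\emph{Step 2: The potential is low on vacant pieces.}
Cut the ramp into $k$ pieces of length $(1+\theta)L_{j-1}$. Call a piece $[u,v]$ \emph{vacant} if $v\le y$ and the chosen layer has cost less than~$1$ on it. At least $(1-3\theta)k$ pieces are vacant.

For such a piece, no block of the chosen layer meets $[u+1,v-1]$. On that interval, $\lambda_\tau$ consists only of block weights and has mass at most $\omega$. Also $\lambda_\tau((v-1,\infty))\le f_\tau(v-2)$. The slope of $f_\tau$ on $[u+1,v-2]$ thus has magnitude at most $\omega+f_\tau(v-2)\le2\widetilde M(v-2)$. Since $v-u\le\nu$,
\begin{equation}\label{eq:low}
f_\tau(u+1)\le2\nu\,\widetilde M(v-2).
\end{equation}

\emph{Step 3: Each vacant piece is paid for twice.}
Let $z=u+1+L_{j-1}$. For $C_1$ large, $v-2-z\ge\theta L_{j-1}/2$.

Suppose first that $\widetilde M(z)\ge8\nu\widetilde M(v-2)$, and let $\tau'$ attain $\widetilde M(z)$. Then $\widetilde M(z)\ge A$. By~\eqref{eq:low}, the interval $[u+1,z]$ is a ramp both from $\alpha$ to $\tau'$ and from $\tau$ to $\tau'$. These two ramps use disjoint sets of layers, and both have range
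\[
\mu'=1+\log\frac{\widetilde M(u+1)}{\widetilde M(z)}\le\log\frac{\widetilde M(u+1)}{\widetilde M(v-2)} .
\]
By induction, the piece costs at least
\begin{equation}\label{eq:piece}
c_0\,2^j(1+\rho)^2(\pi_{j-1}L_{j-1}-\rho\mu').
\end{equation}

Suppose instead that $\widetilde M(z)<8\nu\widetilde M(v-2)$. Since $f_\alpha(z)\le A/4\le\widetilde M(v-2)/2$, Lemma~\ref{lem:cubic} applies to $[z,v-2]$. Using $L_{j-1}\ge2^{j-1}L_0$, it gives a cost of at least
\[
\frac{c\,\theta^3L_{j-1}^3}{\log^2(8\nu)}\ge c\,C_1^2\,j^{-6}4^{j-1}(1+\rho)^2L_{j-1}.
\]
For $C_1$ large, this proves~\eqref{eq:piece} with $\mu'=0$.

The ranges $\mu'$ of the vacant pieces sum to at most $\log(\widetilde M(x')/\widetilde M(y))\le\mu$. Moreover, $(1-3\theta)kL_{j-1}\ge(1-4\theta)L$. Adding~\eqref{eq:piece} over these pieces proves~\eqref{eq:claim}.

\emph{Step 4: The whole interval.}
Let $m$, $R$, and $r$ be as in~\eqref{eq:F}, so that $F(d,t)=2^rR^2d$ and $R/24\le1+\rho\le2R$. If $L_0>d$, then $m\le C\log(8\nu)$. Lemma~\ref{lem:cubic} gives $\nu\ge cd^3/m^2$, and Lemma~\ref{lem:F}(i) finishes the proof.

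Otherwise, take the largest $j$ with $L_j\le d$. Choose $\lfloor d/L_j\rfloor$ consecutive intervals of length $L_j$, which cover a length of at least $d/2$. Each is a ramp from time $0$ to a time attaining $M$ at its right end. Their ranges can be chosen with sum at most $t+d/L_j$. Since $L_j\ge24\rho$, inequality~\eqref{eq:claim} yields
\[
\nu\ge c_0\,2^j(1+\rho)^2(d/3-d/12)\ge c\,2^jR^2d .
\]
Put $i=j+1\le1+\log\nu$. We have $mR=d<L_i\le L_0\prod_{l=1}^i(Cl^62^lR)$, and hence
\[
\log m\le i^2/2+i\log R+iE,\qquad E=C\log\log(8\nu).
\]
The definition of $r$ gives $r\le i+E$. Therefore $2^r\le C\,2^j\log^C(2\nu)$, as required.\qed

\subsection{Proof of Lemma~\ref{lem:wall}}\label{app:wall}

Put $T=1000k$, $\bar w=10^{-5}P/k^3$, and $\gamma=P/(8k)$. Each row has at most $k$ blocks, so the wall weighs at most $P/(50k)$. All centers lie in $I$, so the resultant moves by at most $1/25$. Let $v$ and $u$ be the top and bottom standard loads, viewed as vectors on the sites of $I$.

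A weight $w$ centered at $a$ is statically equivalent to $3w/2$ at $a+\frac12$ and $-w/2$ at $a+\frac32$, and also to the mirror image of this pair. Use a pair that lies in $I$. The weights of row $j$, counted from the top, then become a vector $\omega_j$ with entries of magnitude at most $3\bar w/2$. Put $\Omega=\sum_j\omega_j$, and note that $|\Omega|\le3\bar wT\le\gamma/4$ at each site.

The vector $u-v-\Omega$ has zero total and zero moment. It therefore equals the second difference $\Delta g$ of
\[
g(x)=\sum_y(x-y)_+\,(u-v-\Omega)(y),
\]
which vanishes at the extreme sites of $I$ and outside $I$. A standard load of total $P$ can be transported to the uniform load on its span at cost $|e|P\le4P$. Transport between the uniform loads on $I'$ and $I''$ costs $P$. The weights contribute at most $2k\cdot3P/(50k)$ to $|g|$. Since $y\mapsto(x-y)_+$ is $1$-Lipschitz, we obtain $|g|\le10P$.

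Let $\chi_j$ be the indicator of the sites at distance $\frac12$ from a center of row $j$. Define the forces below that row by
\[
z_0=v,\qquad z_j=z_{j-1}+\omega_j+\Delta(g\chi_j)/T .
\]
On each block, the last term has zero total and zero moment, so every block is in equilibrium. Two consecutive indicators sum to~$1$ on the support of $g$, so $z_{2T}=u$.

It remains to bound the forces from below. On the smaller span, $u,v\ge\gamma$. The vector $z_j$ differs from $v+\frac{j}{2T}(u-v)$ by at most $3\bar wT+2\max|g|/T\le\gamma/2$. Thus $z_j\ge\gamma/2$ there.

Consider the extra cell, and suppose that $v$ vanishes on it. The two values of $\Delta g$ on this cell depend only on the sites next to its inner endpoint. By the choice of row types, the odd rows have a block centered at that endpoint. Hence, on this cell,
\[
z_j=\frac{\lceil j/2\rceil}{T}(u-\Omega)+\sum_{i\le j}\omega_i\ge\frac{j}{2T}\cdot\frac{3\gamma}{4}-\frac{3\bar wj}{2}\ge\frac{j\gamma}{4T}.
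\]
If $u$ vanishes on the extra cell instead, the same calculation runs upward from the bottom, with the signs of the $\omega_j$ reversed. Finally, $\gamma/(4T)=P/(32000k^2)$.\qed

\subsection{Proof of Corollary~\ref{cor:cube}}\label{app:cube}

Let $k=\lfloor(q/(2\cdot10^5))^{1/3}\rfloor$. If $k<10$, use one block. Otherwise, scale by~$3$ and place the heavier $\lceil q/2\rceil$ blocks in a column centered at $0$. Its weight $P$ acts as the standard load with offset~$0$ on $[-2,2]$. Every remaining block weighs at most $2P/q\le10^{-5}P/k^3$.

Build walls downward, first enlarging the span to size $k$ and then shrinking it to size~$2$. Each wall moves the center of the span by~$1$, and we choose the direction toward the current resultant. By Lemma~\ref{lem:wall}, the offset never exceeds $26/25$ in magnitude, so it remains admissible. Finish with one block centered on the last span, and put the table edge under the final resultant.

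This uses at most $4000k^3+1\le\lfloor q/2\rfloor$ of the lighter blocks. The widest span has a covered site $k-\frac12$ to the right of its center. The final resultant lies within $52/25+k/25$ of that center. The overhang is therefore at least $k/2$ in the scaled units.\qed

\subsection{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

Let $J\ge0$ be minimal with $\prod_{j=1}^J(R2^{j+1})\ge m_0$. Minimality gives $J<r(m_0,R)+1$. Put $n_0=1$ and $n_j=k_jn_{j-1}$, where $k_j=R2^{j+1}$ for $j<J$ and $k_J=\lfloor m_0/n_{J-1}\rfloor$. Then $k_j\le R2^{j+1}$ for all $j$, and $m:=n_J$ lies in $[m_0/2,m_0]$.

We define schedules $S_j$ leading from $\{0\}$ to $\{0,n_j\}$, in which position $n_j$ changes only at step $n_j$. Let $T_j$ be the number of steps of $S_j$. The schedule $S_0$ places one pebble.

For $S_j$, run $k_j$ translated copies of $S_{j-1}$. Copy $i\in\{0,\dots,k_j-1\}$ has base $in_{j-1}$ and starts after step $in_{j-1}$. At that moment its base has been pebbled, and the base then stays pebbled. All copies finish by time $T=(k_j-1)n_{j-1}+T_{j-1}$. During the next $T$ steps, reverse this history on the positions up to $(k_j-1)n_{j-1}$ and leave the other positions unchanged. This is legal, because the legality of a change depends only on its left neighbor. Only $0$ and $n_j$ remain pebbled.

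If $T_{j-1}\le4n_{j-1}$, then $T_j=2T\le2n_j+6n_{j-1}$. Induction gives $T_j\le4n_j$ for $j<J$, and $T_J\le8n_J$. There are at most $2k_j$ runs of $S_{j-1}$ in $S_j$, so $S_j$ makes at most $2^jn_j$ changes.

Let $Q_j$ be the number of pebbles at positive positions, summed over all times of $S_j$, including its start and end. Each such pebble belongs to a running copy or lies on one of the $k_j$ multiples of $n_{j-1}$. Hence $Q_j\le2k_jQ_{j-1}+k_jT_j$, that is,
\[
Q_j/n_j\le2Q_{j-1}/n_{j-1}+16R\,2^j .
\]
Since $Q_0=1$, we obtain $Q_J\le(1+16JR)2^Jm$. Position $0$ adds at most $8m$.\qed

\end{appendices}

\end{document}
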